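# Uniform test matrices attain the optimal Gaussian error bound for the randomized range finder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized range finder is the first step of randomized SVD and GSVD methods for large discrete ill-posed problems. With $k+p$ Gaussian test vectors, its mean squared Frobenius error is at most $1+k/(p-1)$ times that of the best rank-$k$ approximation, and no distribution of test matrices has a smaller dimension-free factor. We prove that uniform test matrices obey the same bound, for every matrix and every $k$, once $p$ exceeds an absolute constant. For each smaller $p\ge2$, the factor is asymptotically correct as $k\to\infty$. The explanation lies in the fourth moment. For a class of entry distributions of unit variance, the bound holds for large $p$ if the fourth moment is below $3$ and fails if it is above $3$. Finally, we derive a priori bounds for the two-sided uniformly randomized GSVD.

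## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, let $\Omega\in\mathbb R^{n\times\ell}$ be a random test matrix, and let the columns of $Q$ be an orthonormal basis of the range of $A\Omega$. The approximation $A\approx QQ^TA$ underlies the randomized SVD [5] and randomized GSVD methods for Tikhonov regularization [14, 15]. The two-sided method of Xu, Shen and Bai [16] applies it twice, and departs from its predecessors by drawing the entries of $\Omega$ uniformly from $[-\sqrt3,\sqrt3]$. Their analysis starts from a prescribed tolerance and does not say how many uniform samples are needed to reach it. We ask how much accuracy is lost when Gaussian entries are replaced by uniform ones.

Write $\ell=k+p$ with $k\ge1$ and $p\ge2$, and put $\tau_k(A)=\sum_{j>k}\sigma_j(A)^2$. For a given law of the entries, let $\Gamma(k,p)$ be the smallest constant such that

$$\mathbb E\|A-QQ^TA\|_F^2\le\Gamma(k,p)\,\tau_k(A)\qquad\text{for all }A\text{ of all sizes}.\tag{1.1}$$

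Halko, Martinsson and Tropp [5] proved $\Gamma(k,p)\le1+k/(p-1)$ for Gaussian entries. Epperly and Webber [2] sharpened this for matrices of a given rank, and showed that no test matrix does better in the worst case. Their upper bound requires rotation invariance. They observed numerically that uniform matrices perform equally well, and left the explanation open.

Several results cover uniform entries. Saibaba and Międlar [13] gave spectral norm bounds, with unspecified constants, when $\ell$ is a large multiple of $k$. Dereziński et al. [1] showed that sub-Gaussian sketches have nearly the Gaussian mean error when $A$ has large stable rank. Yang [17] proved agreement with the Gaussian mean error for most right singular bases, with $k,p$ fixed and $n\to\infty$. None of these results gives the Gaussian factor for every matrix.

In this paper, we show that uniform entries lose nothing in (1.1). There is an absolute constant $p_0$ such that

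$$\Gamma(k,p)=1+\frac k{p-1}\qquad\text{for all }k\ge1\text{ and }p\ge p_0\tag{1.2}$$

(Theorem 5.3). In particular, the oversampling need not grow with $k$. To our knowledge, this is the first proof of the optimal factor for a test matrix whose range is not rotation invariant in law. The same theorem shows that (1.2) fails for comparable laws whose fourth moment exceeds the Gaussian value. For $2\le p<p_0$ we prove that the ratio of the two sides of (1.2) tends to one as $k\to\infty$ (Theorem 5.4). We do not compute $p_0$.

Since (1.2) is an equality, an approximate comparison with the Gaussian case cannot prove it. We instead determine the sign of the non-Gaussian correction, using an integration by parts formula with an exact remainder. The part of the correction that comes from the leading singular vectors is favorable. We do not control the sign of the part that comes from the trailing ones. We absorb it into a gain that the usual structural error bound discards.

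Section 2 collects facts on random matrices with independent entries. Section 3 bounds the pseudoinverse of a sampled orthonormal matrix, and Section 4 compares its mean squared norm with the Gaussian value. The error analysis of the range finder is in Section 5. Section 6 applies it to the two-sided method, and Section 7 contains concluding remarks.

The following notation is used. We write $\|\cdot\|$ for the Euclidean and spectral norms, $M^\dagger$ for the Moore–Penrose inverse, $e_j$ for a coordinate vector, and $\|\xi\|_{L^q}=(\mathbb E|\xi|^q)^{1/q}$. The derivative with respect to the entry $\omega_{ij}$ of $\Omega$ is $\partial_{ij}$. Positive constants $c,C$ may change from line to line, and depend only on the law of the entries and on their subscripts. For a random variable $\xi$ and a number $a\ge0$, we write $\xi\prec a$ if, for every $q$, there is $C_q$ such that

$$\|\xi\|_{L^q}\le C_q\,a\qquad\text{whenever }p\ge C_q,$$

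uniformly in all dimensions and deterministic data. This relation is preserved by products of boundedly many factors (Hölder) and by sums of any length of uniformly bounded terms (Minkowski). The final results use only finitely many values of $q$.

## 2 Preliminaries

The argument uses only a few properties of the uniform law.

**Definition 2.1.** A law is *admissible* if it is symmetric, has variance one, and is supported on an interval $[-b,b]$ on which its density lies between two positive constants.

From now on, the entries of $\Omega$ are independent with a common admissible law, whose fourth moment is $m_4$. The uniform law on $[-\sqrt3,\sqrt3]$ has $m_4=9/5$. Rescaled truncations of the Laplace law give examples with $m_4>3$.

We begin with a form of the cumulant expansion used in random matrix theory [6, 9].

**Lemma 2.2.** *Let $\omega$ have an admissible law. There is a bounded function $\kappa$ with $\mathbb E\kappa(\omega)=(3-m_4)/6$ such that, for all $f\in C^3[-b,b]$,*

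$$\mathbb E[\omega f(\omega)]=\mathbb Ef'(\omega)-\mathbb E[\kappa(\omega)f'''(\omega)].$$

*Moreover, $|\operatorname{Cov}(\kappa(\omega),f(\omega))|\le C\,\mathbb E|f'(\omega)|$ for $f\in C^1[-b,b]$.*

*Proof.* The functional $f\mapsto\mathbb E[f'(\omega)-\omega f(\omega)]$ vanishes on quadratic polynomials. By Taylor's formula it equals $\int_{-b}^bK(s)f'''(s)\,ds$, where

$$K(s)=\mathbb E\big[(\omega-s)_+-\tfrac12\omega(\omega-s)_+^2\big].$$

Let $\kappa$ be $K$ divided by the density. Taking $f(x)=x^3$ gives its mean. The last claim holds because the oscillation of $f$ is at most $\int_{-b}^b|f'|\le C\,\mathbb E|f'(\omega)|$. $\square$

For the uniform law, $\kappa(x)=(3-x^2)^2/24$. Applying the lemma to each entry of $\Omega$ gives

$$\mathbb E\sum_{i,j}\omega_{ij}f_{ij}=\mathbb E\sum_{i,j}\partial_{ij}f_{ij}-\mathbb E\sum_{i,j}\kappa(\omega_{ij})\,\partial_{ij}^3f_{ij}.\tag{2.1}$$

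In our applications, $f_{ij}$ is a smooth function of $\Omega$ and of the pseudoinverse of a matrix that almost surely keeps full row rank when column $j$ is deleted. Hence it is smooth in $\omega_{ij}$. All terms are integrable for large $p$ by Lemma 3.2 below.

The next lemma gathers standard estimates.

**Lemma 2.3.** *Let $\boldsymbol\omega$ be a column of $\Omega\in\mathbb R^{n\times\ell}$, let $H\ne0$ be a constant matrix with $n$ columns, let $V\in\mathbb R^{n\times k}$ have orthonormal columns, and let $q\ge1$ be an integer.*

*(a) The density of $V^T\boldsymbol\omega$ is at most $C^k$.*

*(b) $\mathbb E\|H\Omega\|^q\le C_q(\|H\|_F+\sqrt\ell\,\|H\|)^q$, and $\operatorname{Var}\|H\boldsymbol\omega\|^2\le C\|H^TH\|_F^2$.*

*(c) If $\|H\|_F^2\ge(2q+1)\|H\|^2$, then $\mathbb E\|H\boldsymbol\omega\|^{-2q}\le C_q\|H\|_F^{-2q}$.*

*(d) If $\ell\ge\max\{4k,C_q\}$, then $\mathbb E\|(V^T\Omega)^\dagger\|^q\le C_q\ell^{-q/2}$.*

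*(e) If $\ell\ge k+2$, then $\mathbb E\|(V^T\Omega)^\dagger\|^{11/4}\le C_k$.*

*Proof.* (a) This is the theorem of Rudelson and Vershynin [12, Theorem 1.1]: if independent coordinates have densities at most $K$, then every $k$-dimensional marginal has density at most $(CK)^k$.

(b) Let $\mathcal G$ be standard Gaussian. By symmetry and the contraction principle, $\mathbb E\|H\Omega\|^q\le(b\sqrt{\pi/2})^q\,\mathbb E\|H\mathcal G\|^q$. Now use Gordon's bound $\mathbb E\|H\mathcal G\|\le\|H\|_F+\sqrt\ell\|H\|$ and Gaussian concentration [5, Section 10]. With $M=H^TH$, the variance equals $2\sum_{i\ne j}M_{ij}^2+(m_4-1)\sum_iM_{ii}^2$.

(c) Put $s=2q+1$. The eigenvalues of $sH^TH/\|H\|_F^2$ lie in $[0,1]$ and sum to $s$. This matrix is therefore a convex combination of orthogonal projectors $\Pi$ of rank $s$. By (a), $\mathbb E\|\Pi\boldsymbol\omega\|^{-2q}\le C_q$ for each of them. The claim follows from the convexity of $x^{-q}$.

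(d) Let $X=V^T\Omega$ and $0<t<1$. For a fixed unit vector $u$, (a) gives $\mathbb P\{\|X^Tu\|\le2t\sqrt\ell\}\le(Ct)^\ell$. Take a $t^2$-net of the sphere with at most $(3/t^2)^{\ell/4}$ points, and use (b) to exclude the event $\|X\|>\sqrt\ell/t$. This gives

$$\mathbb P\{\sigma_k(X)\le t\sqrt\ell\}\le(Ct)^{\ell/2}+C_qt^{q+1}.$$

Integration over $t$ proves (d).

(e) It suffices to take $\ell=k+2$. If $\sigma_k(X)\le t<1$, some row of $X$ lies within $\sqrt k\,t$ of the span of the others, which has codimension at least $3$. For $K\ge1$, the set of such matrices with $\|X\|\le K$ has volume at most $C_kK^{k\ell}t^3$. Choose $K=t^{-1/(10k\ell)}$. Then (a) and (b) give $\mathbb P\{\sigma_k(X)\le t\}\le C_kt^{2.9}$. $\square$

## 3 Moment bounds for a sampled orthonormal matrix

Let $V\in\mathbb R^{n\times k}$ have orthonormal columns, with rows $v_1^T,\dots,v_n^T$. With $\ell=k+p$, put

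$$X=V^T\Omega=[x_1,\dots,x_\ell],\qquad G=X^\dagger,\qquad B=G^TG=(XX^T)^{-1},\qquad N=I-GX.$$

The columns of $X$ are independent and isotropic, but its rows are in general dependent. By Lemma 2.3(a), any $k$ columns are almost surely linearly independent, so $N$ is an orthogonal projector of rank $p$. We allow $k=0$, in which case $N=I$. Throughout, $u\in\mathbb R^k$ is a fixed unit vector.

We first consider fewer columns than rows. The device of following a projector while the columns are revealed one at a time also appears in [8].

**Lemma 3.1.** *For $1\le d\le k$, let $\Pi_d$ be the orthogonal projector onto $\{x_1,\dots,x_{k-d}\}^\perp$. Then $\mathbb E\|\Pi_du\|^{2q}\le C_q(d/k)^q$ for each integer $q\ge1$.*

*Proof.* Let $d\ge2$ and condition on $\Pi_d$. We may assume $\Pi_du\ne0$. Let $a=\Pi_du/\|\Pi_du\|$, and let $x$ be the next column. Then

$$\|\Pi_{d-1}u\|^2=\|\Pi_du\|^2(1-\xi),\qquad \xi=(a^Tx)^2/\|\Pi_dx\|^2\in[0,1].$$

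For $d\ge9$, Lemma 2.3(b),(c) gives $\mathbb E\xi^2\le Cd^{-2}$. The inequality $1/y\ge1/d-(y-d)/d^2$, together with Cauchy–Schwarz and Lemma 2.3(b), gives $\mathbb E\xi\ge1/d-Cd^{-3/2}$. Since $(1-\xi)^q\le1-q\xi+q^2\xi^2$, we obtain

$$\mathbb E(1-\xi)^q\le\exp(-q/d+C_qd^{-3/2}).$$

After enlarging $C_q$, this also holds for $d<9$. Multiply these bounds, starting from $\Pi_k=I$. $\square$

The remaining columns yield bounds on $G$. The order of $\|G\|$ below is the one known for matrices with independent entries [11].

**Lemma 3.2.** *We have $\|Gu\|\prec p^{-1/2}$ and $\|G\|\prec\sqrt\ell/p$. Also, $\mathbb E\|Gu\|^{5/2}\le C$ for every $p\ge2$.*

*Proof.* Let $1\le d<k$, and split $X=[X_1,X_2]$, where $X_1$ has $k-d$ columns. Row $j$ of $X_1^\dagger$ is $(\Pi x_j)^T/\|\Pi x_j\|^2$, where $\Pi$ projects onto the orthogonal complement of the other columns of $X_1$. This projector is independent of $x_j$ and is distributed as $\Pi_{d+1}$. For $d\ge C_q$, Lemmas 2.3(b),(c) and 3.1 give

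$$\mathbb E(e_j^TX_1^\dagger u)^{2q}\le C_qd^{-2q}\,\mathbb E\|\Pi_{d+1}u\|^{2q}\le C_q(kd)^{-q}.$$

Summing over $j$, and then over an orthonormal basis of vectors $u$, we get

$$\mathbb E\|X_1^\dagger u\|^{2q}\le C_qd^{-q},\qquad\mathbb E\|X_1^\dagger\|_F^{2q}\le C_q(k/d)^q.\tag{3.1}$$

Let $E$ be the spectral projector of $X_1X_1^T$ for an interval starting at $0$. Suppose that $E$ depends only on $X_1$ and has rank at most $p+d$. Put $H=X_1^\dagger(I-E)$, so that $X_1H=I-E$. The vectors $y_2=(EX_2)^\dagger Eu$ and $y_1=H(u-X_2y_2)$ satisfy $X_1y_1+X_2y_2=u$. Since $Gu$ is the solution of least norm,

$$\|Gu\|\le\|Hu\|+(1+\|HX_2\|)\,\|(EX_2)^\dagger\|\,\|Eu\|.\tag{3.2}$$

For the first two claims, take $d=\lfloor p/8\rfloor$. If $k\le2d$, they follow from Lemma 2.3(d). Otherwise let

$$\lambda=\|X_1^\dagger\|_F^2/d\prec k/p^2,$$

and let $E$ correspond to the interval $[0,1/\lambda]$. Each nonzero eigenvalue in this interval contributes at least $\lambda$ to $\|X_1^\dagger\|_F^2$. Therefore $\operatorname{rank}E\le2d$, and

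$$\|H\|^2\le\lambda,\qquad\|H\|_F^2\le d\lambda,\qquad\lambda\|Eu\|^2\le\lambda\|\Pi_du\|^2+\|X_1^\dagger u\|^2\prec1/p.$$

Conditioning on $X_1$ and applying Lemma 2.3(b),(d), we find

$$(1+\|HX_2\|)\,\|(EX_2)^\dagger\|=\Xi\,(p^{-1/2}+\sqrt\lambda)\qquad\text{with }\Xi\prec1.$$

As $\|Hu\|\le\|X_1^\dagger u\|$, (3.2) now gives $\|Gu\|\prec p^{-1/2}$. Taking the supremum over $u$ in (3.2) gives $\|G\|\le\sqrt\lambda+\Xi(p^{-1/2}+\sqrt\lambda)\prec\sqrt\ell/p$.

For the last claim we may take $p=2$, because $\|Gu\|$ decreases when columns are added. Fix a constant $d$ for which (3.1) holds with $q=3$. If $k\le d$, use Lemma 2.3(e). Otherwise take $E=\Pi_d$. By Lemma 2.3(b),(e) and Hölder's inequality, the conditional $L^{5/2}$ norm of the last term of (3.2), given $X_1$, is at most $C(1+\|X_1^\dagger\|_F)\|\Pi_du\|$. This has bounded $L^3$ norm by (3.1) and Lemma 3.1. $\square$

For the individual columns, we have the following estimate.

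**Lemma 3.3.** *We have $N_{jj}\prec p/\ell$ and $\|G^Te_j\|\prec p^{-1/2}$.*

*Proof.* Let $B_-$ be the inverse Gram matrix of $X$ with column $j$ deleted. Then

$$N_{jj}=(1+x_j^TB_-x_j)^{-1},\qquad G^Te_j=N_{jj}B_-x_j.$$

Thus $\|G^Te_j\|^2\le N_{jj}\|B_-\|$, and the second claim follows from the first and Lemma 3.2.

Fix an integer $q$, put $s=2q+1$, and let $t$ be the sum of all but the $s$ largest eigenvalues of $B_-$. Truncating the eigenvalues of $B_-$ at $t/s$ leaves a matrix of trace at least $t$ and norm at most $t/s$. Hence Lemma 2.3(c) and $N_{jj}\le1$ give

$$\mathbb E[N_{jj}^q\mid B_-]\le C_q(1+t)^{-q}.\tag{3.3}$$

Now replace column $j$ by a block $X_+$ of $s+q$ fresh columns. The new matrix has $\ell_+=\ell+s+q-1$ columns, and its null projector $N_+$ has rank $p_+=p+s+q-1$. The diagonal block of $N_+$ on the fresh columns is $(I+X_+^TB_-X_+)^{-1}$.

Write $B_-=B_0+B_1$ with positive semidefinite terms, $\operatorname{rank}B_0\le s$ and $\operatorname{tr}B_1=t$. By the min-max principle, the block has $q$ eigenvalues that are at least $(1+\operatorname{tr}X_+^TB_1X_+)^{-1}$. Let $S_q$ be the sum of its principal minors of order $q$. Jensen's inequality gives

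$$\mathbb E[S_q\mid B_-]\ge(1+(s+q)t)^{-q}.$$

On the other hand, the principal minors of order $q$ of $N_+$ sum to $\binom{p_+}q$. Since the columns are exchangeable,

$$\mathbb ES_q=\binom{s+q}q\binom{p_+}q\Big/\binom{\ell_+}q\le C_q(p/\ell)^q.$$

Together with (3.3), this proves the first claim. $\square$

Next we describe how $G$ and $N$ depend on one entry of $\Omega$. Let $G_u$ and $N_u$ be the pseudoinverse and the null projector of $(I-uu^T)X$. This matrix is of the same type as $X$, with $(k,p)$ replaced by $(k-1,p+1)$. Put

$$h=N_uX^Tu,\qquad g=u-G_u^TX^Tu.$$

Greville's formulas [3] read

$$N=N_u-\frac{hh^T}{h^Th},\qquad G=G_u+\frac{hg^T}{h^Th}.\tag{3.4}$$

In particular, $Gu=h/\|h\|^2$ and $g=G^Th$.

Fix $i,j$, and take $u=v_i/\|v_i\|$, or any $u$ if $v_i=0$. Adding $t$ to $\omega_{ij}$ leaves $(I-uu^T)X$ unchanged, and replaces $h$ and $g$ by

$$h(t)=h+t\|v_i\|N_ue_j,\qquad g(t)=g-t\|v_i\|G_u^Te_j.\tag{3.5}$$

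Define the complex number

$$z=z_{ij}=e_j^TGv_i+\mathrm i\,\|Gv_i\|\sqrt{N_{jj}}.$$

By (3.4), $|z|^2=\|v_i\|^2(N_u)_{jj}/\|h\|^2$. Since $\|h\|$ is the distance of the row $u^TX$ from the span of the other rows, (3.5) and Lemmas 3.2–3.3 give

$$\frac{\det X(t)X(t)^T}{\det XX^T}=\frac{h(t)^Th(t)}{h^Th}=(1+tz)(1+t\bar z),\qquad|z|\prec\frac{\|v_i\|}{\sqrt\ell}.\tag{3.6}$$

The last lemma of this section concerns directions orthogonal to $V$.

**Lemma 3.4.** *Let $W=[w_1,\dots,w_s]$ have orthonormal columns with $V^TW=0$, and put $\rho_\alpha=\|N\Omega^Tw_\alpha\|^2$.*

*(a) We have $|\rho_1-p|\prec p^{7/8}$.*

*(b) For fixed $p\ge C$ and fixed $s$, along any sequence with $k\to\infty$, the matrix $W^T\Omega N\Omega^TW$ converges in law to a standard Wishart matrix with $p$ degrees of freedom. Here $C$ does not depend on $s$.*

*Proof.* Let $y=\Omega^Tw_1$ and $r=Ny$, and let $\phi=\phi(\rho_1,\dots,\rho_s)$ be one of the smooth functions chosen below. We apply (2.1) to $f_{ij}=(w_1)_i\,r_j\,\phi$. The left side is $\mathbb E[\rho_1\phi]$. Moving $\Omega$ in the direction $w_1e_j^T$ changes neither $N$ nor $\rho_2,\dots,\rho_s$. Hence

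$$\sum_{i,j}\partial_{ij}f_{ij}=p\phi+2\rho_1\frac{\partial\phi}{\partial\rho_1}.$$

To bound the remainder, fix $i,j$. Let $z_\alpha$ be the number $z_{ij}$ for the augmented matrix $[V,w_\alpha]$, and put $Z_{ij}=|z|+\sum_\alpha|z_\alpha|$. Each $\rho_\alpha$ is a ratio of Gram determinants, and so is $N_{jj}$. For real $t$, (3.6) gives

$$\rho_\alpha(t)=\rho_\alpha\frac{|1+tz_\alpha|^2}{|1+tz|^2},\qquad N_{jj}(t)=\frac{N_{jj}}{|1+tz|^2}.$$

Let $y_-$ and $X_-$ be $y$ and $X$ with the $j$th entry and column deleted. The leave-one-out formula $r_j=N_{jj}(y_j-y_-^TX_-^\dagger x_j)$ shows that $r_j(t)|1+tz|^2$ is affine in $t$. Since $r_j^2\le N_{jj}\rho_1$, this affine function is bounded in modulus by $\sqrt{N_{jj}\rho_1}\,|1+tz_1|$ on the real line. Its slope is therefore at most $\sqrt{N_{jj}\rho_1}\,|z_1|$ in modulus. For $0\le\nu\le3$ we conclude that

$$|\partial_{ij}^\nu\rho_\alpha|\le C\rho_\alpha Z_{ij}^\nu,\qquad|\partial_{ij}^\nu r_j|\le C\sqrt{N_{jj}\rho_1}\,Z_{ij}^\nu.$$

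Consequently, if $|\partial^\nu_{ij}\phi|\le\Phi Z_{ij}^\nu$ for all $i,j$ and $0\le\nu\le3$, then

$$\Big|\mathbb E\Big[(\rho_1-p)\phi-2\rho_1\frac{\partial\phi}{\partial\rho_1}\Big]\Big|\le C\,\mathbb E[\Xi\sqrt{\rho_1}\,\Phi],\qquad\Xi=\sum_{i,j}|(w_1)_i|\sqrt{N_{jj}}\,Z_{ij}^3.\tag{3.7}$$

The rows of $[V,W]$ have norms at most one, and their squared norms sum to $k+s$. By (3.6), Lemma 3.3 and Cauchy–Schwarz,

$$\Xi\prec s^3\sqrt{p(k+s)}\big/\ell.$$

(a) Take $s=1$, so that $\Xi\prec1$. Let $\phi=(\rho_1-p)^{2q-1}$ with $q\ge2$. We may use $\Phi=C_q\sum_{\nu=0}^3\rho_1^\nu|\rho_1-p|^{2q-1-\nu}$. The number $x=\|\rho_1-p\|_{L^{2q}}$ is finite because the entries are bounded. Hölder's inequality in (3.7) gives

$$x^{2q}\le C_q(p+x)x^{2q-2}+C_q\sum_{\nu=0}^3(p+x)^{\nu+1/2}x^{2q-1-\nu}.$$

Thus $x\le C_q(p+x)^{7/8}$, which proves (a).

(b) Take $\phi=\exp(-\theta\sum_\alpha\lambda_\alpha\rho_\alpha)$, with fixed $\lambda_\alpha\ge0$ and $0\le\theta\le1$. Then $\Phi$ may be taken constant, and the right side of (3.7) tends to zero uniformly in $\theta$. Put $\psi(\theta)=\mathbb E\phi$. Using each $w_\alpha$ in turn in place of $w_1$, we get

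$$\psi'(\theta)=-\psi(\theta)\sum_\alpha\frac{p\lambda_\alpha}{1+2\theta\lambda_\alpha}+o(1).$$

Hence $\psi(1)\to\prod_\alpha(1+2\lambda_\alpha)^{-p/2}$. We may replace $W$ by $WO$ for any orthogonal $O$, so the Laplace transform of $W^T\Omega N\Omega^TW$ converges to $\det(I+2\Lambda)^{-p/2}$ at every positive semidefinite $\Lambda$. This is the Wishart transform, and the sequence is tight by (a). $\square$

We record two consequences. Lemma 3.4(a), applied to $N_u$ and the direction $Vu$, gives $\|h\|\prec\sqrt p$. With $g=G^Th$ and Lemma 3.2, we obtain

$$\|h\|\prec\sqrt p,\qquad\|h\|^{-1}\prec p^{-1/2},\qquad\|g\|\prec\sqrt{\ell/p}.\tag{3.8}$$

If $w$ is a unit vector with $V^Tw=0$, then the vector $g$ for $[V,w]$ and $u=e_{k+1}$ is $(-w^T\Omega G,\,1)^T$. Therefore, for every fixed $w$ with $V^Tw=0$,

$$\|w^T\Omega N\|\prec\sqrt p\,\|w\|,\qquad\|w^T\Omega G\|\prec\sqrt{\ell/p}\,\|w\|.\tag{3.9}$$

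## 4 A comparison with the inverse Wishart mean

For Gaussian entries, $\mathbb E\operatorname{tr}B=k/(p-1)$. In this section we find the sign and the order of the deviation from this value. It is governed by the sum of the squared leverage scores,

$$\chi=\sum_{i=1}^n\|v_i\|^4\le k.$$

**Theorem 4.1.** *Suppose $m_4\ne3$. For $p\ge C$, all $k\ge1$ and all $V$,*

$$c\,\frac\chi{p\ell}\le\frac1{3-m_4}\Big(\frac k{p-1}-\mathbb E\operatorname{tr}B\Big)\le C\,\frac\chi{p\ell}.$$

*Proof.* Apply (2.1) to $f_{ij}=e_j^TGv_i=\frac12\partial_{ij}\log\det XX^T$. Here $\sum_{i,j}\omega_{ij}f_{ij}=\operatorname{tr}GX=k$. By (3.6),

$$\partial_{ij}^\nu f_{ij}=(-1)^\nu\nu!\operatorname{Re}z_{ij}^{\nu+1}.$$

In particular,

$$\sum_{i,j}\partial_{ij}f_{ij}=\sum_{i,j}\big(\|Gv_i\|^2N_{jj}-(e_j^TGv_i)^2\big)=(p-1)\operatorname{tr}B.$$

This gives the exact identity

$$k-(p-1)\,\mathbb E\operatorname{tr}B=6\sum_{i,j}\mathbb E\big[\kappa(\omega_{ij})\operatorname{Re}z_{ij}^4\big].\tag{4.1}$$

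We estimate one term, with $v_i\ne0$. Since $\partial_{ij}\operatorname{Re}z^4=-4\operatorname{Re}z^5$, the last part of Lemma 2.2 shows that replacing $\kappa$ by its mean changes the term by at most

$$C\,\mathbb E|z|^5\le C\|v_i\|^4\ell^{-5/2}.$$

Next, $|\operatorname{Re}z^4-(\operatorname{Im}z)^4|\le6|\operatorname{Re}z|\,|z|^3$. By exchangeability of the columns,

$$\mathbb E(\operatorname{Re}z)^2=\ell^{-1}\mathbb E\|Gv_i\|^2\le C\|v_i\|^2/(p\ell).$$

Cauchy–Schwarz and (3.6) now yield

$$\big|6\,\mathbb E[\kappa(\omega_{ij})\operatorname{Re}z^4]-(3-m_4)\,\mathbb E(\operatorname{Im}z)^4\big|\le Cp^{-1/2}\|v_i\|^4\ell^{-2}.\tag{4.2}$$

By (3.6), $\mathbb E(\operatorname{Im}z)^4\le C\|v_i\|^4\ell^{-2}$. For a matching lower bound, note that $(\operatorname{Im}z)^2=\|v_i\|^2N_{jj}/\|h\|^2$. Thus, by (3.8),

$$\|v_i\|^2\frac p\ell=\|v_i\|^2\,\mathbb EN_{jj}=\mathbb E\big[(\operatorname{Im}z)^2\|h\|^2\big]\le Cp\,\big(\mathbb E(\operatorname{Im}z)^4\big)^{1/2}.$$

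Hence $\mathbb E(\operatorname{Im}z)^4\ge c\|v_i\|^4\ell^{-2}$. For large $p$ the error in (4.2) is at most half of the main term, and summing over $i,j$ proves the theorem. $\square$

**Remark 4.2.** For Gaussian entries, (4.1) with $\kappa=0$ is an instance of Haff's identity [4]. Fourth-cumulant corrections are familiar in asymptotic random matrix theory [9], and Mourtada [10] bounded $\mathbb E\operatorname{tr}B$ for general designs when $\ell$ is a large multiple of $k$. Theorem 4.1 gives the sign of the correction for finite dimensions and almost square $X$. For uniform entries, it is a matrix and negative-moment counterpart of the scalar moment comparisons in [7].

## 5 Error analysis of the randomized range finder

We may assume $\operatorname{rank}A>k$, since otherwise the error vanishes almost surely. Let $V$ contain $k$ leading right singular vectors of $A$, and scale $A$ so that $\tau_k(A)=1$. Put

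$$T=A(I-VV^T)=\sum_\alpha\sqrt{d_\alpha}\,u_\alpha w_\alpha^T,\qquad Y=T\Omega,\qquad R=YN,$$

where the sum is an SVD. Thus $V^Tw_\alpha=0$ and $\sum_\alpha d_\alpha=1$.

The columns of $A\Omega G=AV+YG$ and of $A\Omega N=R$ lie in the range of $Q$. For every real $\theta$, therefore,

$$(I-QQ^T)A=(I-QQ^T)(I-\theta RR^T)(T-YGV^T).$$

Since $TV=0$, it follows that

$$\|A-QQ^TA\|_F^2\le\operatorname{tr}(T^TJT)+\operatorname{tr}(G^TY^TJYG),\qquad J=(I-\theta RR^T)^2.\tag{5.1}$$

For $\theta=0$ this is the structural bound of [5, Theorem 9.1]. A small positive $\theta$ retains part of the benefit of the $p$ extra samples.

### 5.1 Reduction to the leading subspace

For Gaussian entries, $X$ and $Y$ are independent. In general they are only uncorrelated. The following result shows that their dependence costs an arbitrarily small fraction of the margin in Theorem 4.1.

**Proposition 5.1.** *For every $\eta>0$ there is $C_\eta$ such that, for $p\ge C_\eta$, all $k\ge1$ and all $A$,*

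$$\mathbb E\|A-QQ^TA\|_F^2\le\Big(1+\mathbb E\operatorname{tr}B+\eta\,\frac\chi{p\ell}\Big)\tau_k(A).$$

*Proof.* Put

$$D=T^TT,\qquad\delta=\|D\|_F,\qquad\zeta=\max\{\delta,p^{-1/8}\}\le1,\qquad\theta=\frac{c_0}{p\sqrt\zeta},$$

where the constant $c_0\le1$ is chosen below. Note that $\sum_\alpha d_\alpha^2=\delta^2$.

Lemma 3.4(a), applied to $(w_\alpha\pm w_\beta)/\sqrt2$, gives $|w_\alpha^T\Omega N\Omega^Tw_\beta|\prec p^{7/8}$ for $\alpha\ne\beta$. Hence

$$\|R\|^4\le\|RR^T\|_F^2=\sum_{\alpha,\beta}d_\alpha d_\beta(w_\alpha^T\Omega N\Omega^Tw_\beta)^2\prec\delta^2p^2+p^{7/4}.$$

Together with (3.9), this shows that

$$\|YN\|\prec\sqrt{\zeta p},\qquad\|YG\|_F\prec\sqrt{\ell/p}.\tag{5.2}$$

The bounds (3.9) and (5.2), and those of Lemma 3.3, also hold with $N_u,G_u$ in place of $N,G$.

*Integration by parts.* Apply (2.1) to $f_{ij}=e_i^TT^TJYGG^Te_j$. The left side is the mean of the last term of (5.1). Moreover, $\sum_{i,j}\partial_{ij}f_{ij}$ is the sum over $a$ and $j$ of the derivative of $(JYGG^T)_{aj}$ in the direction $T^Te_ae_j^T$. Such a direction leaves $G$ and $N$ fixed, and moves $Y$ by $TT^Te_ae_j^T$.

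Differentiating the explicit factor $Y$ contributes $\operatorname{tr}(T^TJT)\operatorname{tr}B$. The derivative of $J$ is linear in $Ne_j$, so its contribution is bilinear in $Ne_j$ and $G^Te_j$. It vanishes on summation over $j$, because $\sum_j(Ne_j)(G^Te_j)^T=NG=0$. With $\Theta=1+\operatorname{tr}B$, we obtain

$$\mathbb E\|A-QQ^TA\|_F^2\le\mathbb E[\Theta\operatorname{tr}(T^TJT)]+C\sum_{i,j}\mathbb E|\partial_{ij}^3f_{ij}|.\tag{5.3}$$

*The main term.* Let $\gamma=\|R^TT\|_F^2=\sum_\alpha d_\alpha^2\|N\Omega^Tw_\alpha\|^2$. Then

$$\operatorname{tr}(T^TJT)\le1-2\theta\gamma+\theta^2\|R\|^2\gamma.$$

Lemma 3.4(a) gives $|\gamma-p\delta^2|\prec p^{7/8}\delta^2$, and Lemma 3.2 gives $\Theta\prec\ell/p$. Also $\mathbb E\Theta\ge c\ell/p$, since $\mathbb E\|Gu\|^2\ge1/\mathbb E\|h\|^2\ge c/p$. For large $p$, therefore,

$$\mathbb E[\Theta\gamma]\ge c\ell\delta^2,\qquad\theta\,\mathbb E[\Theta\gamma\|R\|^2]\le Cc_0\ell\delta^2.$$

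Fixing $c_0$ small enough, we get

$$\mathbb E[\Theta\operatorname{tr}(T^TJT)]\le\mathbb E\Theta-c\,\frac{\ell\delta^2}{p\sqrt\zeta}.\tag{5.4}$$

*The remainder.* Fix $i,j$. We may assume $D_{ii}=\|Te_i\|^2>0$, since otherwise $f_{ij}=0$. Put

$$\delta_i=\|De_i\|,\qquad\mu=\|v_i\|+\sqrt{D_{ii}/\zeta},\qquad\nu=\delta_i+D_{ii}/\mu.$$

Since $D_{ii}\le\delta_i\le\zeta$, we have $\mu\le2$.

Formulas (3.4)–(3.6), with $Y(t)=Y+tTe_ie_j^T$, extend $f_{ij}$ to a rational function of the complex increment $t$ of $\omega_{ij}$. Transposes are taken without conjugation. We bound this function on the disc

$$|t|\le\varrho=\big(4|z|+\mu/\sqrt\ell\big)^{-1},\qquad\text{where }\varrho^{-1}\prec\mu/\sqrt\ell.$$

In what follows, a bound on a function of $t$ refers to its supremum over this disc.

On the disc, $|tz|\le1/4$. Hence $\|h(t)\|\le\frac54\|h\|$ and $|h(t)^Th(t)|\ge\frac9{16}\|h\|^2$, and $f_{ij}$ has no pole. Since $|t|\|v_i\|\le\sqrt\ell$, (3.8) and Lemma 3.3 give $\|g(t)\|\prec\sqrt{\ell/p}$. As $h(t)=N_uh(t)$, we can write

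$$N(t)=N_uN(t)N_u,\quad\|N(t)\|\le4,\qquad G(t)=G_u+N_uK(t),\quad\|K(t)\|\prec\sqrt\ell/p.\tag{5.5}$$

By Lemma 3.3 and (5.5),

$$\|e_j^TN_u\|\prec\sqrt{p/\ell},\qquad\|e_j^TG(t)\|\prec p^{-1/2}.$$

Since $|t|\,\|Te_i\|\le\sqrt{\zeta\ell}$, these bounds and (5.2), (5.5) give

$$\|Y(t)N_u\|\prec\sqrt{\zeta p},\qquad\|Y(t)G(t)\|\prec\sqrt{\ell/p}.$$

Finally, $e_i^TT^TY(t)=(De_i)^T\Omega+tD_{ii}e_j^T$, where $V^TDe_i=0$ and $|t|\le\sqrt\ell/\mu$. So (3.9) and (5.5) give

$$\|e_i^TT^TY(t)N_u\|\prec\nu\sqrt p,\qquad\|e_i^TT^TY(t)G(t)\|\prec\nu\sqrt{\ell/p}.$$

Put $M(t)=\theta\,Y(t)N(t)Y(t)^T$. The last two displays and the choice of $\theta$ show that $\|M(t)\|\prec1$ and $\|e_i^TT^TM(t)\|\prec\nu$. Since $J=I-M(2I-M)$, we conclude that $|f_{ij}(t)|\prec\nu\sqrt\ell/p$. Cauchy's estimate now yields

$$|\partial_{ij}^3f_{ij}|\prec\frac{\mu^3\nu}{p\ell}\le\frac{3\mu^2\delta_i}{p\ell}\le\frac{6\delta_i}{p\ell}\Big(\|v_i\|^2+\frac{\delta_i}\zeta\Big).$$

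Summing over $i,j$ and using $\sum_i\delta_i^2=\delta^2$, we obtain

$$\sum_{i,j}\mathbb E|\partial_{ij}^3f_{ij}|\le\frac Cp\Big(\delta\sqrt\chi+\frac{\delta^2}\zeta\Big).\tag{5.6}$$

*Comparison of the terms.* By (5.3), (5.4) and (5.6), it remains to check, for given constants $c,C$ and large $p$, that

$$C\delta\sqrt\chi+C\frac{\delta^2}\zeta\le\eta\frac\chi\ell+c\frac{\ell\delta^2}{\sqrt\zeta}.$$

Since $\ell\sqrt\zeta\ge p^{15/16}$, the second term on the left is at most half of the second term on the right. The remaining part of the right side satisfies

$$\eta\frac\chi\ell+\frac c2\frac{\ell\delta^2}{\sqrt\zeta}\ge\sqrt{2c\eta}\;\zeta^{-1/4}\,\delta\sqrt\chi.$$

This suffices if $\zeta\le\zeta_0$, for a constant $\zeta_0=\zeta_0(\eta)>0$.

If $\zeta>\zeta_0$ and $p\ge\zeta_0^{-8}$, then $\delta=\zeta>\zeta_0$. As $\chi\le\ell$,

$$\frac c2\frac{\ell\delta^2}{\sqrt\zeta}\ge\frac c2\,\zeta_0\sqrt\ell\;\delta\sqrt\chi,$$

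which again suffices for large $p$. $\square$

### 5.2 Large oversampling

We first give a lower bound. Its second assertion is a special case of [2, Theorem 3.3], and the proof uses the same kind of two-level spectrum.

**Lemma 5.2.** *For all $p\ge2$ and all $V$ with $k$ orthonormal columns, $\Gamma(k,p)\ge1+\mathbb E\operatorname{tr}B$. Moreover, $\Gamma(k,p)\ge1+k/(p-1)$.*

*Proof.* Take the block diagonal matrix $A=\operatorname{diag}(\sqrt\lambda\,V^T,\,r^{-1/2}I_r)$ with $\lambda\ge1$, so that $\tau_k(A)=1$. Form $X$ from the first block of rows of $\Omega$. As $r\to\infty$, the law of large numbers gives

$$\Omega^TA^TA\Omega\to I+\lambda X^TX,\qquad\Omega^T(A^TA)^2\Omega\to\lambda^2X^TX.$$

Hence the squared error tends to

$$1+\lambda k-\lambda^2\operatorname{tr}\big[(I+\lambda X^TX)^{-1}X^TX\big]=1+\operatorname{tr}(\lambda^{-1}I+XX^T)^{-1}.$$

Apply Fatou's lemma and let $\lambda\to\infty$.

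For the second assertion, let $V$ consist of $s$ stacked copies of $s^{-1/2}I_k$. As $s\to\infty$, $X$ converges in law to a standard Gaussian matrix, and Fatou's lemma applies again. $\square$

We can now prove the main result.

**Theorem 5.3.** *Let the entries of $\Omega$ have an admissible law with $m_4\ne3$. There are positive constants $p_0,c,C$, depending only on the law, such that the following hold for all $k\ge1$ and $p\ge p_0$.*

*(i) If $m_4<3$, and in particular for uniform test matrices, then every $A$ satisfies*

$$\mathbb E\|A-QQ^TA\|_F^2\le\Big(1+\frac k{p-1}-c\,\frac\chi{p\ell}\Big)\tau_k(A),\tag{5.7}$$

*where $\chi$ is formed from $k$ leading right singular vectors of $A$. Moreover, $\Gamma(k,p)=1+k/(p-1)$.*

*(ii) If $m_4>3$, then*

$$c\,\frac k{p\ell}\le\Gamma(k,p)-\Big(1+\frac k{p-1}\Big)\le C\,\frac k{p\ell}.$$

*Proof.* If $m_4<3$, Theorem 4.1 gives $\mathbb E\operatorname{tr}B\le k/(p-1)-c'\chi/(p\ell)$ for some $c'>0$. Proposition 5.1 with $\eta=c'/2$ gives (5.7), and Lemma 5.2 gives the value of $\Gamma$.

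If $m_4>3$, the upper bound follows from Theorem 4.1, Proposition 5.1 with $\eta=1$, and $\chi\le k$. The lower bound follows from Theorem 4.1 and Lemma 5.2 with $V=I_k$, for which $\chi=k$. $\square$

**Remark.** For uniform entries, large leverage scores improve the bound (5.7). For random signs, $m_4=1$ but $\Gamma(k,p)=\infty$: a leading right singular vector $(e_1+e_2)/\sqrt2$ is orthogonal to all test vectors with probability $2^{-\ell}$. So the fourth moment condition alone is not sufficient.

### 5.3 Small oversampling

For the remaining values of $p$, we have an asymptotic result.

**Theorem 5.4.** *For every admissible law and every fixed $p\ge2$, the constant $\Gamma(k,p)$ is finite for all $k$, and*

$$\lim_{k\to\infty}\frac{\Gamma(k,p)}{1+k/(p-1)}=1.$$

*For uniform test matrices, the convergence is uniform in $p\ge2$.*

*Proof.* For unit vectors $u\in\mathbb R^k$ and $w$ with $V^Tw=0$, put $\beta=w^T\Omega Gu$. By (5.1) with $\theta=0$,

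$$\Gamma(k,p)\le1+k\sup\mathbb E\beta^2,$$

where the supremum is over $n,V,u,w$. In view of Lemma 5.2, it suffices to show that this supremum is finite and tends to $1/(p-1)$.

Choose a constant $p'>p$ so large that Lemma 3.4(b), and Lemma 3.4(a) in $L^{30}$, hold for oversampling $p'$. Put $s=p'-p$ and $y=\Omega^Tw$. By (3.4),

$$|\beta|=|y^Th|/\|h\|^2\le\|N_uy\|\,\|Gu\|.$$

If $k<s$, then $\ell<p'$. The bound $\|N_uy\|\le\|y\|$, Lemmas 2.3(b) and 3.2, and Hölder's inequality then give $\mathbb E\beta^2\le C_p$.

Suppose $k\ge s$. Choose orthonormal vectors $w_1=Vu,w_2,\dots,w_s$ in the range of $V$, and let $V_0$ be an orthonormal basis of their complement in that range. The null projector $N_0$ of $V_0^T\Omega$ has rank $p'$, and its range contains that of $N_u$. By Lemmas 3.2 and 3.4(a),

$$\|\beta\|_{L^{12/5}}\le\big\|\,\|N_0y\|\,\big\|_{L^{60}}\;\big\|\,\|Gu\|\,\big\|_{L^{5/2}}\le C_p.$$

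Thus $\beta^2$ is uniformly integrable.

The number $\beta$ is the coefficient of $\Omega^Tw_1$ in the least squares fit of $y$ by the columns of $\Omega^T[w_1,\dots,w_s,V_0]$. Eliminating the columns of $\Omega^TV_0$ shows that it is also the first coefficient in the fit of $N_0y$ by $N_0\Omega^Tw_1,\dots,N_0\Omega^Tw_s$. It is therefore a function of the Gram matrix of these $s+1$ vectors, and this function is continuous where the matrix is nonsingular.

By Lemma 3.4(b), along any sequence with $k\to\infty$, $\beta$ converges in law to the corresponding coefficient for $s+1$ independent standard Gaussian vectors in $\mathbb R^{p'}$. That coefficient has second moment $1/(p'-s-1)=1/(p-1)$. Uniform integrability gives $\mathbb E\beta^2\to1/(p-1)$ along every such sequence, as required.

The last assertion follows because Theorem 5.3 covers all but finitely many $p$. $\square$

## 6 Application to the two-sided method

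For $m\ge n$, the method of [16] computes an orthonormal basis $P$ of the range of $A\Omega_P$, and then an orthonormal basis $Q$ of the range of $A^TP\Omega_Q$. Here $\Omega_P$ and $\Omega_Q$ are independent uniform matrices. It then takes the GSVD of the small pair $\{P^TAQ,LQ\}$, where $L$ is the regularization matrix. Theorem 5.3 gives a priori bounds on the compression error and on the size of this pair. In this section, $p_0$ is the constant for the uniform law.

**Corollary 6.1.** *If $\Omega_P$ and $\Omega_Q$ have $k+p_1$ and $k+p_2$ columns, with $p_1,p_2\ge p_0$, then*

$$\mathbb E\|A-PP^TAQQ^T\|_F^2\le\Big(2+\frac k{p_1-1}+\frac k{p_2-1}\Big)\tau_k(A).$$

*Proof.* By orthogonality, the squared error equals

$$\|(I-PP^T)A\|_F^2+\|(I-QQ^T)A^TP\|_F^2.$$

Apply Theorem 5.3 to $A$, and conditionally on $P$ to $A^TP$. Then use $\tau_k(A^TP)\le\tau_k(A)$. $\square$

The adaptive range finder [16, Algorithm 3.1] accepts columns until it meets a diagonal entry of modulus at most $\epsilon$ in the triangular factor of $A\Omega_P$. Let $\ell_1$ be the number of accepted columns. The matrix $P^TAQ$ then has at most $\ell_1$ rows and columns.

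**Corollary 6.2.** *For all $k\ge1$ and $p\ge p_0$,*

$$\mathbb P\{\ell_1>k+p\}\le\Big(1+\frac k{p-1}\Big)\frac{\tau_k(A)}{\epsilon^2}.$$

*Proof.* Let $P_0$ be an orthonormal basis of the span of the first $k+p$ samples, and let $\boldsymbol\omega$ be the next test vector. The event requires $\|(I-P_0P_0^T)A\boldsymbol\omega\|>\epsilon$. Given $P_0$, the square of this norm has mean $\|(I-P_0P_0^T)A\|_F^2$. Apply Markov's inequality and Theorem 5.3. $\square$

The case $m<n$ follows by transposition. These corollaries concern the approximation of $A$ only. They do not control the separate error caused by restricting the regularized solution to the range of $Q$.

## 7 Concluding remarks

We have shown that uniform test matrices attain the optimal dimension-free error factor $1+k/(p-1)$ once the oversampling exceeds an absolute constant, and that they attain it asymptotically in $k$ for every $p\ge2$. Within the admissible class, a fourth moment below $3$ gives the same conclusion, while a fourth moment above $3$ rules out the exact factor for large $p$. The proof gives no practical value for $p_0$. It remains open whether (1.2) holds for uniform entries for all $p\ge2$, and what happens for non-Gaussian laws with $m_4=3$.
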